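# ENTROPY AND THE CONSISTENCY OF VARIABLE KNOT SPLINE DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The variable knot density estimate is the derivative of a spline which interpolates the sample c.d.f. at every $k$th order statistic. It is studied here for densities $f$ on $[0,1]$ with no smoothness. The spline has any fixed odd degree at least three, its end conditions obey a mild restriction, $k/\log n\to\infty$, and $k/n\to0$. If $f$ has finite entropy, the estimate is shown to be strongly consistent almost everywhere on $\{f>0\}$. If the entropy is infinite, then for a generic rearrangement of $f$ a subsequence of the estimates tends to infinity in modulus almost everywhere. For $f>0$ a.e., an exact criterion is also found for local $\mathcal L_1$ consistency under all rearrangements. This criterion depends on the degree. For cubic splines and decreasing densities whose c.d.f. behaves like $\kappa/\log(1/x)$ at the origin, the interval of divergence is determined.

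## 1. Introduction and Summary

This note concerns the estimate $\hat f_n$ introduced by Wahba [14], see also [16]. It differs from the histospline of Boneva, Kendall and Stefanov [4], analyzed in [7] and [15], in having its knots at every $k$th order statistic. In [14] the mean square error is bounded for densities which lie in a Sobolev class and are bounded away from zero, at least locally.

Is the estimate consistent if no smoothness is assumed? The histogram on the same knots converges in $\mathcal L_1$ for every density (Lugosi and Nobel [8], see also Abou-Jaoude [1]), and one might expect the spline to do as well. It does not, and what matters is the entropy. Put

$$H(f)=\int_0^1 f\log^+ f .$$

On $[0,1]$ this is finite exactly when the differential entropy is finite.

Let $\mathcal R(f)$ be the set of rearrangements of $f$, that is, of densities on $[0,1]$ having the same distribution as $f$ under Lebesgue measure. It is a complete metric space in the $\mathcal L_1$ distance. A property is called *generic* if it holds on a countable intersection of dense open subsets. We use splines of degree $2r-1$, $r\ge2$, with the end conditions of Section 2, and we always assume that $k=k_n$ satisfies

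$$k/\log n\to\infty,\qquad k/n\to0. \tag{1.1}$$

The main result is the following alternative, which is the same for every degree.

- If $H(f)<\infty$, then with probability one $\hat f_n\to f$ almost everywhere on $\{f>0\}$.
- If $H(f)=\infty$ and the sample comes from a generic member of $\mathcal R(f)$, then along a nonrandom subsequence, with probability one, $|\hat f_n|\to\infty$ almost everywhere on $[0,1]$.

Why entropy? Each cell between knots has probability about $k/n$. A cell on which the histogram has a large height $d$ starts an oscillation in the spline. The oscillation dies out geometrically in the *number of cells* crossed, and so spoils about $\log d$ cells. The probability spoiled in all can thus be of order $\sum (k/n)\log d$, which is the contribution of the high cells to the entropy.

Convergence in mean does depend on the degree. Let $f>0$ a.e., let $v$ be the quantile function of $f(X)$, where $X$ has density $f$, and put

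$$\Gamma_r(f)=\int_0^1\Big(\frac{v(1-u)}{v(u)}\Big)^{r-1}du. \tag{1.2}$$

We show that the estimate is $\mathcal L_1$ consistent on compact subsets of $(0,1)$ for every member of $\mathcal R(f)$ if and only if $\Gamma_r(f)<\infty$. For $f(x)=2x$ the cubic spline meets this condition and the quintic does not.

Does divergence require an irregular density? It does not. Take the cubic estimate of [14] and the decreasing density

$$f(x)=\frac{2}{x(2-\log x)^2}. \tag{1.3}$$

Then $|\hat f_n|\to\infty$ in measure on all of $[0,1]$, with probability one. More generally, let $f$ be nonincreasing, continuous and positive on $(0,1]$, and let its c.d.f. satisfy $F(x)\log(1/x)\to\kappa<\infty$ at $0$. Then divergence gives way to convergence exactly where $F(x)=\kappa/\log(2+\sqrt3)$.

Geometric growth and decay in spline interpolation go back to Birkhoff and de Boor [3] and de Boor [5]. It is also well known that interpolating splines can diverge on badly graded meshes, see Zmatrakov [17] and the survey [13]. The criteria there concern a sequence of meshes and a smoothness class, while here the function generates its own mesh. Passenbrunner and Shadrin [9], building on [11], proved that orthogonal spline projections converge almost everywhere for every integrable function and all meshes of diameter tending to zero. We use their kernel bound. We know of no earlier necessary and sufficient condition on the density for consistency of the present estimate. Our two criteria concern rearrangement classes, and we do not characterize the individual densities for which the estimate converges.

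Section 2 defines the estimate. Sections 3 and 4 prove the entropy criterion, Section 5 treats $\mathcal L_1$, and Section 6 treats decreasing densities.

## 2. Definition of the Estimate

Let $Q$ be the quantile function of $F$, and represent the observations as $Q(U_1),Q(U_2),\dots$, with the $U_i$ independent and uniform. Put

$$\delta=k/(n+1),\qquad N=\lfloor1/\delta\rfloor .$$

For $0<j<N$ let $u_j$ be the $jk$th order statistic of $U_1,\dots,U_n$, and let $t_j=Q(u_j)$, $y_j=j\delta$. Let $u_0=t_0=y_0=0$ and $u_N=t_N=y_N=1$. Thus $F(t_j)=u_j$.

Let $S$ be the $C^{2r-2}$ spline of degree $2r-1$ with knots $t_j$ which satisfies $S(t_j)=y_j$ and has prescribed derivatives of orders $1,\dots,r-1$ at $0$ and $1$. The estimate is $\hat f_n=S'$.

We assume that, for each $n$, the prescribed derivatives are continuous functions of the knots, and that for some constant $\alpha>0$ their moduli are at most

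$$\alpha h^{-\alpha},\qquad h=\min_j(t_{j+1}-t_j). \tag{2.1}$$

Fixed values are allowed. So is the *polynomial rule*, which takes the derivatives from the polynomial of fixed degree $m\ge1$ through the first, or last, $m+1$ points $(t_j,y_j)$. The estimate of [14] has $r=2$ and the polynomial rule with $m\le3$.

For $0\le j<N$ write

$$I_j=[t_j,t_{j+1}],\quad \ell_j=|I_j|/\delta,\quad \Delta_j=u_{j+1}-u_j,\quad M_j=\max_{I_j}|\hat f_n|,$$

and let $i(x)$ be the index of a cell containing $x$. It is convenient to use $\sigma(z)=S(\delta z)/\delta$, for which $\sigma'(z)=\hat f_n(\delta z)$. Its knots are $z_j=t_j/\delta$, and its $j$th cell has length $\ell_j$. Its increment $q_j$ over that cell is $1$, except that $1\le q_{N-1}<2$.

Each $\Delta_j$ has a beta distribution with mean $q_j\delta$. The binomial Chernoff bound gives $P(|\Delta_j/(q_j\delta)-1|>\epsilon)\le2e^{-c(\epsilon)k}$ for large $n$. By (1.1) and the Borel–Cantelli lemma,

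$$\zeta_n=\max_j|\Delta_j/(q_j\delta)-1|\to0\quad\text{with probability one.} \tag{2.2}$$

The variable $\zeta_n$ does not depend on $f$. We work throughout where $\zeta_n\le\frac12$, so that $\delta/2\le\Delta_j\le3\delta$.

Finally, if $P$ is a polynomial of degree at most $2r-2$ with $\max_I|P|\ge R$ on an interval $I$, then

$$\frac1{|I|}\int_I\frac{dx}{1+|P|}\le\omega(R),\qquad\text{where }\omega(R)\to0\text{ as }R\to\infty. \tag{2.3}$$

This follows from Dini's theorem on the compact set of such polynomials with maximum modulus one on $[0,1]$.

## 3. Convergence When the Entropy Is Finite

**Lemma 1.** There are $\theta\in(0,1)$ and $C$, depending only on $r$ and $\alpha$, such that for every real $c$ and $0\le i\le N-r+1$,

$$\max_{I_i}|\hat f_n-c|\le CL_i^{r-2}\sum_j\theta^{|i-j|}\,|q_j-c\ell_j|\,\ell_j^{1-r}+(1+|c|)R_i, \tag{3.1}$$

where $L_i=\ell_i+\dots+\ell_{i+r-2}$ and $R_i=Ch^{-C}\theta^{\min(i,N-i)}$.

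*Proof:* Let $s(z)=\sigma(z)-cz$, with increments $\eta_j=q_j-c\ell_j$. Fix a smooth $\phi$ equal to $0$ near $0$ and to $1$ near $1$. On cell $j$ put
$$G(z)=s(z_j)+\eta_j\,\phi\big((z-z_j)/\ell_j\big).$$
On the first cell add $(1-\phi(z/\ell_0))\sum_{l=1}^{r-1}s^{(l)}(0)z^l/l!$, and make the corresponding addition on the last.

Then $G-s$ vanishes at the knots, and its first $r-1$ derivatives vanish at the two ends. Integration by parts shows that $s^{(r)}$ is the orthogonal projection of $G^{(r)}$ onto the splines of degree $r-1$ with these knots. By Lemma 2.1 of [9], the kernel of this projection, for arguments in cells $i$ and $j$, is bounded by $C\theta^{|i-j|}$ divided by the length of the convex hull of the two cells. The constants depend only on $r$. Hence

$$\int_{z_i}^{z_{i+1}}|s^{(r)}|\le C\sum_j\theta^{|i-j|}\int_{z_j}^{z_{j+1}}|G^{(r)}|. \tag{3.2}$$

The $j$th integral on the right is at most $C|\eta_j|\ell_j^{1-r}$, plus $C(1+|c|)h^{-C}$ for the two end cells. Here we used (2.1) and $h\le\ell_j\le2/h$.

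Let $W=[z_i,z_{i+r-1}]$ and $1\le l\le r-1$. By induction on $l$, the divided difference of $s$ at $z_i,\dots,z_{i+l}$ has modulus at most $C\sum_{j=i}^{i+l-1}|\eta_j|\ell_j^{-l}$. It equals $s^{(l)}/l!$ at some point of $W$. Therefore

$$\max_W|s^{(l)}|\le CL_i^{r-1-l}\sum_{j=i}^{i+r-2}|\eta_j|\ell_j^{1-r}+\int_W|s^{(l+1)}|.$$

Apply this for $l=r-1,\dots,1$ in turn, starting from (3.2). ∎

Call $x\in(0,1)$ *regular* if $F'(x)=f(x)\in(0,\infty)$ and $F(x)$ is a Lebesgue point of $\chi=\log^+(f\circ Q)$. We have $\int_0^1\chi=H(f)$, and $F(X)$ is uniform. So if $H(f)<\infty$, almost every point of $\{f>0\}$ is regular.

**Lemma 2.** Suppose $H(f)<\infty$ and $\zeta_n\to0$. Then $\log(1/h)=o(N)$. Moreover, if $x$ is regular and $\epsilon>0$, there is a constant $C_{x,\epsilon}$ such that, for large $n$ and all $j$,

$$1/\ell_j\le C_{x,\epsilon}\,e^{\epsilon|j-i(x)|}. \tag{3.3}$$

*Proof:* Jensen's inequality gives $\log(\Delta_j/|I_j|)\le\Delta_j^{-1}\int_{I_j}f\log f$. Thus

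$$\log(1/\ell_j)\le\log2+\frac2\delta\int_{u_j}^{u_{j+1}}\chi. \tag{3.4}$$

The integrals tend to zero uniformly in $j$, which proves the first assertion.

Let $u=F(x)$ and $D=|j-i(x)|+1$. The interval $[u_j,u_{j+1}]$ lies within $3\delta D$ of $u$. Since $u$ is a Lebesgue point, there is a $\rho>0$ such that

$$\int_{u_j}^{u_{j+1}}|\chi-\chi(u)|\le\epsilon\delta D/2$$

whenever $\delta D\le\rho$. For large $n$ the same holds when $\delta D>\rho$, because the left side tends to zero uniformly. Substitution in (3.4) gives (3.3). ∎

**Theorem 1.** Assume (1.1), the end conditions of Section 2, and $H(f)<\infty$. With probability one,

$$\max_{I_{i(x)}}|\hat f_n-f(x)|\to0$$

at every regular $x$. In particular $\hat f_n\to f$ almost everywhere on $\{f>0\}$.

*Proof:* Suppose $\zeta_n\to0$ and write $i=i(x)$. Then $i/N\to F(x)\in(0,1)$, so $R_i\to0$ by Lemma 2. For each fixed integer $a$, differentiability at $x$ gives
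$$t_{i+a}-x=(u_{i+a}-F(x))/f(x)+o(\delta),$$
and hence $\ell_{i+a}\to1/f(x)$.

Take $c=f(x)$ in (3.1). Then $L_i$ is bounded and the term with $j=i+a$ tends to zero. By (3.3) with $\epsilon$ small, that term is at most
$$C\theta^{|a|}(1+\ell_{i+a}^{1-r})\le C'\theta^{|a|/2}.$$
Dominated convergence applies. ∎

## 4. Divergence When the Entropy Is Infinite

Let $\mu$ be the distribution of $f$ under Lebesgue measure. Call $w$ an *average* of $f$ if $w(x)$ is the mean of $\mu_x$, where $(\mu_x)$ is a measurable family of probability measures with $\int_0^1\mu_x\,dx=\mu$. The averages form a convex set of densities. They include the constant $1$, every $g\in\mathcal R(f)$, and the step functions obtained by averaging such a $g$ over the intervals of a partition.

Write $d(g,w)$ for the uniform distance between the c.d.f.'s of $g$ and $w$. The next lemma lets us construct averages in place of rearrangements. The two approximation facts in its proof are standard, see [2], [10], [12].

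**Lemma 3.** Let $\psi_n$ be continuous functions of the knots with values in $[0,1]$, and let $\Psi_n(g)=E_g\psi_n$. Suppose that for every $g_0\in\mathcal R(f)$ and $\eta>0$, and all large $n$, there is an average $w$ of $f$ with $d(g_0,w)\le\eta$ and $\Psi_n(w)\le\eta$. Then $\liminf\Psi_n(g)=0$ for generic $g\in\mathcal R(f)$.

*Proof:* Each $\Psi_n$ is $d$-continuous on densities, since the knots converge in distribution and are almost surely distinct.

Every average is a $d$-limit of rearrangements. Indeed, on each interval $J$ of a fine partition, put a function with distribution $|J|^{-1}\int_J\mu_x\,dx$. The result is in $\mathcal R(f)$, and the two c.d.f.'s agree at the division points.

Within $\mathcal R(f)$, $d$-convergence implies $\mathcal L_1$ convergence. For if $d(g_l,g)\to0$, uniform integrability gives $g_l\to g$ weakly in $\mathcal L_1$. With $D_l=g_l-g$, the equality $\int e^{-g_l}=\int e^{-g}$ yields

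$$\int e^{-g}(e^{-D_l}-1+D_l)=\int e^{-g}D_l\to0 .$$

So $D_l\to0$ in measure, and hence in $\mathcal L_1$.

It follows that for each $l$ the set $\{g\in\mathcal R(f):\Psi_n(g)<1/l\text{ for some }n\ge l\}$ is open and dense. ∎

**Lemma 4.** If $H(f)=\infty$, the hypothesis of Lemma 3 holds for $\psi_n=\int_0^1(1+|\hat f_n|)^{-1}dx$.

*Proof:* Fix $g_0$ and $\eta<\frac12$. Choose a step function $b$ which is an average of $f$ and has $d(g_0,b)\le\eta$. Let $\Lambda=\max b$. We shall choose $\beta<\frac12$ small, then $\epsilon$ small, then $T$ large, and finally let $n\to\infty$.

*i) Construction.* Let $E_\nu=\{e^\nu\le f<e^{\nu+1}\}$ and $p_\nu=\int_{E_\nu}f$. When $p_\nu>0$ put $B_\nu=p_\nu/|E_\nu|$. Since $\sum_{\nu\ge1}\nu p_\nu=\infty$, we can partition $[0,1]$, independently of $n$, into finitely many intervals $Z_\nu$, $\nu\ge T$, with

$$0<|Z_\nu|\le\eta\epsilon\nu p_\nu/2 .$$

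Fill $Z_\nu$ from the left with as many *periods* of length $\epsilon\nu\delta$ as will fit. In each period place a *spike*, which is an interval of length $2\delta/(\eta B_\nu)$ beginning $\tau\delta$ from the left end of the period. The number $\tau\in[0,1]$ is common to all periods. For large $T$ each spike lies in the first $2\delta$ of its period.

The spikes in $Z_\nu$ have total length at most $|E_\nu|$. On them let $\mu_x$ be the distribution of $f$ conditional on $E_\nu$. Off the spikes let $\mu_x$ be what remains of $\mu$, normalized. This defines an average $w'$, equal to $B_\nu$ on the spikes of $Z_\nu$. Off the spikes it equals a constant which is at most $1$ and does not depend on $\tau$. Put

$$w=(1-2\eta)b+\eta+\eta w' .$$

Then $w$ is an average and $d(g_0,w)\le3\eta$. Also $w\ge\eta$ everywhere and $w\le\Lambda$ off the spikes. For large $T$, each spike has probability between $2\delta$ and $(2+\beta)\delta$, and each gap between consecutive spikes has probability at least $\delta$.

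*ii) Position of the knots.* Sample from $w$, with $\tau$ uniform and independent of the $U_i$. Suppose $\zeta_n\le\beta/4$. Call a spike *clean* if the values of the c.d.f. at both its ends are more than $\beta\delta$ from every $u_j$. Either value is an increasing function of $\tau$ with slope between $\eta\delta$ and $\Lambda\delta$, and the $u_j$ are at least $\delta/2$ apart. So, given the $U_i$, a spike fails to be clean with probability at most $C_0\beta$, where $C_0$ depends only on $\eta$ and $\Lambda$. Choose $\beta$ with $2C_0\beta<\eta/2$.

Fix $x$ interior to $Z_\nu$, and let $n$ be large. Suppose $x$ is not in the first $2\delta$ of its period. Then $x$ lies in the gap between the spike of its period and that of the next. Suppose both are clean.

The second spike contains exactly two knots. With three or more, its probability would exceed $2\delta(1-\beta/4)+2\beta\delta>(2+\beta)\delta$. With at most one, its probability would be less than $2\delta(1+\beta/4)-2\beta\delta<2\delta$. Thus it contains one cell $I_j$, and with $i=i(x)$ we have

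$$\ell_j\le2e^{-\nu}/\eta\le1,\qquad 1\le j-i\le2+2\Lambda\epsilon\nu. \tag{4.1}$$

By cleanness, each of $I_i,\dots,I_{j-1}$ and $I_{j+1}$ has probability at least $\beta\delta$ outside the spikes. Hence

$$\beta/\Lambda\le\ell_l\le3/\eta,\qquad l=i,\dots,j-1\text{ and }l=j+1. \tag{4.2}$$

*iii) Size of the spline.* In this step the constants may depend on $r,\alpha,\eta,\Lambda,\beta$, but not on $\epsilon,T,\nu$ or $n$.

Apply Lemma 1 to $I_{j+1}$ with $c=0$. All cells have $\ell_l\le3/\eta$, and those inside $Z_\nu$ have $1/\ell_l\le Ce^\nu$. The other cells, and the ends of $[0,1]$, are separated from $I_{j+1}$ by a number of cells of order $N$. Since $w$ is bounded independently of $n$, their contribution tends to zero. Thus for large $n$,

$$M_{j+1}\le Ce^{\nu(r-1)}. \tag{4.3}$$

By (4.2) and Markov's inequality for polynomials, the derivatives of $\sigma$ of orders $1,\dots,2r-2$ are bounded by $CM_{j-1}$ at $z_j$ and by $CM_{j+1}$ at $z_{j+1}$. On cell $j$ the function $\sigma^{(2r-2)}$ is linear, and $\sigma'$ has mean $1/\ell_j$. Taylor's formula at $z_j$ therefore gives

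$$1/\ell_j\le CM_{j-1}+C\ell_j^{2r-3}M_{j+1}.$$

By (4.1) and (4.3) the last term is at most $Ce^{\nu(2-r)}\le C$. So

$$e^\nu\le C_1(1+M_{j-1}). \tag{4.4}$$

For $i<l\le j-1$, the polynomial $\sigma$ on cell $l$ is the polynomial on cell $l-1$ plus a multiple of $(z-z_l)^{2r-1}$. The multiple is determined by the increment $q_l=1$. By (4.2), after enlarging $C_1$,

$$1+M_l\le C_1(1+M_{l-1}).$$

Choose $\epsilon$ so that $2\Lambda\epsilon\log C_1\le\frac12$. Then (4.1) and (4.4) give

$$1+M_i\ge C_1^{-(j-i)}e^\nu\ge C_1^{-2}e^{T/2}.$$

*iv) Conclusion.* The points lying in the first $2\delta$ of a period have measure at most $2/(\epsilon T)$. Integrating over $x$, and using Fatou's lemma, (2.2) and (2.3), we obtain

$$\limsup_n\int_0^1\Psi_n(w)\,d\tau\le2C_0\beta+\frac2{\epsilon T}+\omega(C_1^{-2}e^{T/2}-1).$$

This is less than $\eta$ for large $T$. Hence for each large $n$ some $\tau$ gives $\Psi_n(w)\le\eta$. As $\eta$ was arbitrary, the lemma follows. ∎

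**Theorem 2.** Assume (1.1), the end conditions of Section 2, and $H(f)=\infty$. For generic $g\in\mathcal R(f)$ there is a nonrandom subsequence along which, with probability one under $g$, $|\hat f_n(x)|\to\infty$ for almost every $x\in[0,1]$.

*Proof:* By Lemmas 3 and 4 there is a subsequence with $\sum\Psi_n(g)<\infty$. Along it, $\sum(1+|\hat f_n(x)|)^{-1}$ is finite for almost every $x$, with probability one. ∎

Since $H$ is constant on $\mathcal R(f)$, Theorems 1 and 2 and Baire's theorem give the

**Corollary.** Under (1.1) and the end conditions of Section 2, the following are equivalent.

i) $f$ has finite entropy.

ii) For every $g\in\mathcal R(f)$, the estimate is strongly consistent almost everywhere on $\{g>0\}$.

iii) For every $g\in\mathcal R(f)$, $\hat f_n(X)$ is bounded in probability, where $X$ is a further independent observation from $g$.

## 5. Convergence in $\mathcal L_1$

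In this section $f>0$ a.e. and $p=r-1$.

**Lemma 5.** If $\mathcal J\subset\{0,\dots,N-r+1\}$ and $\delta\,\#\mathcal J\le\eta\le1$, then

$$\sum_{i\in\mathcal J}|I_i|M_i\le C\int_0^\eta\Big(\frac{v(1-u)}{v(u)}\Big)^pdu+\max_{i\in\mathcal J}R_i .$$

*Proof:* By Lemma 1 with $c=0$, the left side is at most $\max_{\mathcal J}R_i$ plus

$$C\sum_{a=0}^{r-2}\sum_{b\in\mathbb Z}\theta^{|b|}\;\delta\sum_{i\in\mathcal J}\ell_{i+a}^{\,p}\,\ell_{i+b}^{-p},$$

where terms with an index out of range are omitted. Let $\varphi=f\circ Q$, which has quantile function $v$. We have $|I_j|=\int_{u_j}^{u_{j+1}}du/\varphi$. By Jensen's inequality, $\ell_j^{\pm p}$ is at most $C$ times the mean of $\varphi^{\mp p}$ on $[u_j,u_{j+1}]$.

Fix $a,b$. Let $\pi$ be $\delta$ times the sum, over $i\in\mathcal J$, of the uniform distributions on $[u_{i+a},u_{i+a+1}]\times[u_{i+b},u_{i+b+1}]$. Its mass is at most $\eta$, and its marginals have densities at most $2$. Therefore

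$$\begin{aligned}\int\varphi(u)^{-p}\varphi(u')^p\,d\pi&\le2\int_0^\infty\!\!\int_0^\infty\min\big(\eta,\ |\{\varphi^{-p}>s\}|,\ |\{\varphi^p>s'\}|\big)\,ds\,ds'\\&=2\int_0^\eta v(u)^{-p}v(1-u)^p\,du .\end{aligned}$$

Now sum over $a$ and $b$. ∎

**Lemma 6.** Suppose $r$ consecutive cells of $\sigma$ have total length at most $5(r+5)L$, and the two cells flanking them each have length at least $L$. Then, on the $r$ inner cells,

$$L^p|\sigma^{(p)}|\le C\int_{\text{flanking cells}}|\sigma'|,$$

where $C$ depends only on $r$.

*Proof:* By scaling take $L=1$. Shorten the flanking cells to length $1$, continue $\sigma$ polynomially beyond them, and add knots at unit spacing there. Expand $\sigma^{(p)}$ in B-splines of degree $r$. Each B-spline is supported on $r+1$ cells, so any which is nonzero on an inner cell has a flanking cell in its support.

By the formula of de Boor and Fix [6], its coefficient is
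$$\sum_{l=0}^r(-1)^{r-l}P^{(r-l)}(y)\,\sigma^{(p+l)}(y).$$
Here $y$ may be taken as the midpoint of that flanking cell, and $r!\,P(y)$ is the product of $(z-y)$ over the $r$ interior knots $z$ of the B-spline. The derivatives of $P$ are bounded. Those of $\sigma$ are at most $C\int|\sigma'|$ over that cell, by equivalence of norms on polynomials. The B-splines are nonnegative and sum to one, and the lemma follows. ∎

**Lemma 7.** Let $\Gamma_r(f)=\infty$, and let $K\subset(0,1)$ be a compact interval of positive length. Then the hypothesis of Lemma 3 holds for $\psi_n=(1+\int_K|\hat f_n|)^{-1}$.

*Proof:* The measure $\mu$ is the image under $v$ of $du/v(u)$. For $\nu\ge1$, let $\mu_\nu^-$ and $\mu_\nu^+$ be the parts of $\mu$ coming from $u\in(2^{-\nu-1},2^{-\nu})$ and from $1-u\in(2^{-\nu-1},2^{-\nu})$. Each has first moment $2^{-\nu-1}$. After normalization their means are $A_\nu\le v(2^{-\nu})$ and $B_\nu\ge v(1-2^{-\nu})$. The integrand in (1.2) is nonincreasing, so

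$$B_\nu/A_\nu\to\infty,\qquad\sum_\nu2^{-\nu}(B_\nu/A_\nu)^p=\infty. \tag{5.1}$$

Choose $T$ so that $B_\nu\ge2A_\nu$ for $\nu\ge T$.

A *block* of type $\nu$ consists of a spike between two flat pieces. Each flat piece has height $A_\nu$ and probability $2\delta$. The spike has probability $(r+\frac12)\delta$, and on it the density falls exponentially from $B_\nu$ to $B_\nu/2$. On a block take $\mu_x$ to be the mixture of the normalized $\mu_\nu^-$ and $\mu_\nu^+$ which has the required mean.

Let $0<\eta<|K|$. For $T\le\nu\le T'$ take $\lfloor\eta2^{-\nu-1}/((r+5)\delta)\rfloor$ blocks of type $\nu$. A block has probability less than $(r+5)\delta$, so these blocks use at most the fraction $\eta$ of each $\mu_\nu^\pm$. Place them in a fixed interval $Z\subset K$ of length $\eta$, and on the rest of $Z$ use what remains of $\eta\mu$, normalized. On $[0,1]\setminus Z$ put $g_0$, compressed horizontally by the factor $1-\eta$ and cut at one point. The result is an average $w$, and $d(g_0,w)\to0$ as $\eta\to0$, uniformly in $n$ and $T'$.

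Let $n$ be large, so that the last cell does not meet $Z$, and let $\zeta_n$ be smaller than a suitable constant depending on $r$. Consider one block. Measure probability from the left end of its spike in units of $\delta$, so that the spike occupies $[0,r+\frac12]$. Let $t_j$ be the first knot at or beyond $-\frac14$. Up to an error $O(\zeta_n)$, its position is in $[-\frac14,\frac34]$ and the neighboring knots are at unit spacing. It follows that:

- $I_{j-1},\dots,I_{j+r}$ lie in the block;
- $I_{j-1}$ and $I_{j+r}$ each have probability at least $\delta/5$ in a flat piece;
- either $t_j,\dots,t_{j+r-1}$ or $t_{j+1},\dots,t_{j+r}$ lie in the spike.

Since $w\ge A_\nu$ on the block, Lemma 6 applies with $L=1/(5A_\nu)$.

Let $\xi$ be $B_\nu$ times the distance, on the $z$ scale, from the left end of the spike. In our units the c.d.f. on the spike is

$$\Phi(\xi)=(2r+1)\big(1-e^{-\xi/(2r+1)}\big),\qquad0\le\xi\le(2r+1)\log2 .$$

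Its $p$th derivative is bounded away from zero. The $r$ knots found above are at least $\frac12$ apart in $\xi$, and at them $\sigma-\Phi$ is constant up to $O(\zeta_n)$. So the $p$th divided difference of $\sigma$ with respect to $\xi$ is bounded away from zero. Hence $|\sigma^{(p)}|\ge c_rB_\nu^p$ somewhere on the inner cells, and Lemma 6 gives

$$\int_{\text{block}}|\hat f_n|\ge c_r'\,\delta\,(B_\nu/A_\nu)^p.$$

Summing over the blocks, we find that with probability tending to one,
$$\int_K|\hat f_n|\ge c_r''\,\eta\sum_{\nu=T}^{T'}2^{-\nu}(B_\nu/A_\nu)^p.$$
By (5.1), the choice of $T'$ makes this as large as we please. ∎

**Theorem 3.** Assume (1.1), the end conditions of Section 2, and $f>0$ a.e.

i) If $\Gamma_r(f)<\infty$, then with probability one $\int_K|\hat f_n-f|\to0$ for every compact $K\subset(0,1)$.

ii) If $\Gamma_r(f)=\infty$, then a generic $g\in\mathcal R(f)$ has the following property. For every interval $K$ of positive length, $\int_K|\hat f_n|\to\infty$ along a nonrandom subsequence, with probability one under $g$.

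*Proof:* i) Finiteness of $\Gamma_r(f)$ implies $Ef(X)^p<\infty$, so $H(f)<\infty$. Suppose $\zeta_n\to0$. By Lemma 2, $R_i\to0$ uniformly over the cells meeting $K$. Let $\mathcal J$ index those among them with $M_i>R$. By Theorem 1,

$$\limsup\delta\,\#\mathcal J\le2\limsup\int f(x)\,1\{M_{i(x)}>R\}\,dx\le2P(f(X)\ge R).$$

Lemma 5 now shows that $\limsup_n\int_K|\hat f_n|\,1\{|\hat f_n|>R\}\to0$ as $R\to\infty$. Together with convergence almost everywhere, this proves i).

ii) Apply Lemmas 3 and 7 to each compact $K\subset(0,1)$ with distinct rational end points, and choose subsequences with $\sum\Psi_n(g)<\infty$. ∎

Note that $\Gamma_r$ is constant on $\mathcal R(f)$. Since $\int_0^1du/v(u)=1$, we have $\Gamma_2(f)\le\sup f$. For $f(x)=2x$ we have $v(u)=2\sqrt u$, and $\Gamma_r(f)=\infty$ for every $r\ge3$.

## 6. The Interval of Divergence for a Decreasing Density

Let $r=2$, with the polynomial rule. Put $m_j=\hat f_n(t_j)$, $d_j=q_j/\ell_j$ and $a_j=\ell_j/(\ell_{j-1}+\ell_j)$. Continuity of $S''$ gives the usual equations

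$$a_jm_{j-1}+2m_j+(1-a_j)m_{j+1}=3D_j,\qquad D_j=a_jd_{j-1}+(1-a_j)d_j, \tag{6.1}$$

for $0<j<N$. Elimination from the right gives $m_j=s_j-\rho_jm_{j-1}$, where $\rho_N=0$, $s_N=m_N$, and

$$\rho_j=\frac{a_j}{2-(1-a_j)\rho_{j+1}},\qquad s_j=\frac{3D_j-(1-a_j)s_{j+1}}{2-(1-a_j)\rho_{j+1}}. \tag{6.2}$$

By induction, $0\le\rho_j\le\frac12$ and $|s_j|\le2D_j+\frac23|s_{j+1}|$. Write $\Pi_{j,i}=\prod_{l=j+1}^i(-\rho_l)$. Then

$$m_i=m_1\Pi_{1,i}+\sum_{j=2}^is_j\Pi_{j,i}. \tag{6.3}$$

Let $\gamma=\log(2+\sqrt3)$.

**Theorem 4.** Assume (1.1), $r=2$, and the polynomial rule. Let $f$ be nonincreasing, continuous and positive on $(0,1]$, and let $F(x)\log(1/x)\to\kappa\in[0,\infty)$ as $x\to0$. With probability one, for every $x\in(0,1)$:

i) if $F(x)>\kappa/\gamma$, then $\hat f_n(x)\to f(x)$;

ii) if $F(x)<\kappa/\gamma$, then $(k/n)\log M_{i(x)}\to\kappa-\gamma F(x)$.

In particular, $|\hat f_n|\to\infty$ in measure on $\{F<\kappa/\gamma\}$.

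*Proof:* Suppose $\zeta_n\to0$. Uniformly in $j$, $d_j$ is $1+o(1)$ times the mean of $f$ on $I_j$. So for large $n$ we have $f(1)/2\le d_l\le2d_j$ whenever $l\ge j$. This gives $a_j\ge\frac13$ and $\rho_j\ge\frac16$ for $0<j<N$. The last $m$ of the $\ell_j$ are bounded above and below, so $m_N$ is bounded. Hence $|s_j|\le Cd_{j-1}$.

For each $\epsilon>0$ we have $a_j\to\frac12$ and $D_j-f(t_j)\to0$, uniformly for $\epsilon N\le j\le(1-\epsilon)N$. Both recursions in (6.2) are contractions. Therefore, uniformly in every such range,

$$\rho_j\to e^{-\gamma}=2-\sqrt3,\qquad s_j-(1+e^{-\gamma})f(t_j)\to0. \tag{6.4}$$

Since $\frac16\le\rho_j\le\frac12$, it follows that $\log|\Pi_{j,i}|=-\gamma(i-j)+o(N)$, uniformly for $1\le j\le i<N$.

We next examine the first cells. For fixed $j\ge1$, $\log(1/t_j)=(\kappa/j+o(1))N$. If $\kappa=0$, then $\log(1/h)=o(N)$, and $m_1$ and all the $s_j$ are bounded in modulus by $e^{o(N)}$. If $\kappa>0$, then $t_j/t_{j+1}\to0$ for fixed $j$, and Lagrange's formula gives

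$$m_0=\sum_{j=1}^m\frac{y_j}{t_j}\prod_{1\le l\le m,\ l\ne j}\frac{t_l}{t_l-t_j}=(1+o(1))\,d_0 .$$

In this case $a_1\to1$, $\rho_1\to\frac12$ and $s_1=(\frac32+o(1))d_0$, so $m_1=(1+o(1))d_0$. In both cases, then,

$$|m_1|\le e^{(\kappa+o(1))N},\qquad\max_{j\ge2}|s_j|\le Cd_1\le e^{(\kappa/2+o(1))N},$$

with equality in the first relation when $\kappa>0$.

Let $i$ be $i(x)$ or $i(x)+1$, so that $i/N\to F(x)$. Fix $\epsilon<F(x)$ and split (6.3) into three parts.

- The terms with $j>\epsilon N$ have sum tending to $f(x)$, by (6.4) and dominated convergence.
- The terms with $2\le j\le\epsilon N$ total at most $\exp\{N(\kappa/2-\gamma F(x)+\gamma\epsilon+o(1))\}$ in modulus.
- The term in $m_1$ has modulus at most $\exp\{N(\kappa-\gamma F(x)+o(1))\}$, with equality if $\kappa>0$.

Take $\epsilon$ small. In case i) we get $m_i\to f(x)$, and in case ii) we get $N^{-1}\log|m_i|\to\kappa-\gamma F(x)$. On $I_{i(x)}$ the estimate is the quadratic with these two end values and with mean $d_{i(x)}\to f(x)$. This proves i) and ii). The last assertion follows from (2.3). ∎

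The density (1.3) has $\kappa=2>\gamma$, so the estimate diverges in measure on the whole interval. Its equal mixture with the uniform density has $\kappa=1$. There the estimate diverges on the lowest $1/\gamma\approx75.9\%$ of the distribution and converges on the rest.

A density as in Theorem 4 which equals $1/\{x\log^2(1/x)\log\log(1/x)\}$ near $0$ has $\kappa=0$ and infinite entropy. Thus the rearrangements in Theorem 2 cannot be omitted.

Neither can the restriction to $\{f>0\}$ in Theorem 1. Let $f=2$ on $[0,\frac12]$ and use the polynomial rule with $m=1$. Then $m_0,d_0,\dots,d_{N-2}$ tend uniformly to $2$, $m_N=d_{N-1}\to0$, and $a_{N-1}\to1$. Diagonal dominance in (6.1) gives $m_{N-1}\to2$. The estimate is a single quadratic on $[t_{N-1},1]$, so it can tend to zero at no more than two points of $(\frac12,1]$.
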